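# Sketching Is Universal for Communication-efficient Training of Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear sketches let distributed SGD send messages of length logarithmic in the model size $d$, for any number of workers $W$. It has not been known in which geometries an entire training run can be this cheap, or whether other protocols can succeed where sketches fail. We answer both questions for linear models with convex Lipschitz losses, under an arbitrary norm on the features. Suppose some interactive protocol lets two arbitrarily dissimilar workers train a model with bounded predictions using $\mathrm{poly}(\log d,1/\varepsilon)$ bits. We show that the norm then embeds into some $L_r$, $1<r\le2$, with polylogarithmic distortion. Conversely, an embedding with distortion $D$ gives a sketched form of SGD with excess risk $O(D\,T^{-(1-1/r)})$ after $T$ iterations. In each iteration a worker sends one number and receives one bit. We also prove a dichotomy for every Banach space of features. Either no dimension-free amount of communication suffices, or our algorithm attains the optimal exponent of $1/\varepsilon$.

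## 1 Introduction

In data-parallel training, $W$ workers compute stochastic gradients and a server combines them. Ivkin et al. (2019) proposed replacing each gradient with a Count Sketch. Because the sketch is linear, the server can add the messages before decoding them. Neither direction of communication then grows with $W$, and the analysis involves only the averaged gradient, however much the workers disagree.

Their messages have size $O(k\log d)$, but their error bound matches that of SGD only after about $(d/k)^2$ iterations. The bound on total communication is therefore still polynomial in $d$. This is unavoidable for general convex objectives, since describing an approximate minimizer of $\|x-u\|_2^2$ takes $\Omega(d)$ bits.

Linear models, such as support vector machines and logistic regression, escape this argument because only their predictions matter. Their sample complexity is governed by the norm in which the features are bounded. We ask which norms allow training with total communication polylogarithmic in $d$, and whether sketching achieves this whenever any method does.

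In this paper we characterize these norms and show that sketching is universal. A protocol with unlimited rounds and local computation can be replaced, at polynomial overhead, by SGD with a data-independent sketch that has a single counter. For Euclidean features, one Count Sketch counter gives excess risk $13/\sqrt T$ in every dimension.

## 2 Related Work

Sketched-SGD (Ivkin et al., 2019) and FetchSGD (Rothchild et al., 2020) combine the Count Sketch with error accumulation. Recent analyses of general compressors move the compression ratio into lower-order terms, but retain a dependence on $d$ (Iosub and Levy, 2026). For smooth Euclidean objectives, $d$ can be replaced by an effective rank of the Hessian (Yue et al., 2023; Chen et al., 2024). In particular, Yue et al. obtain messages of constant length for smooth linear models with exact gradients. We allow nonsmooth losses, stochastic gradients and any norm.

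The closest work on learning is by Acharya et al. (2019). They give protocols with communication logarithmic in $d$ for several norms, using a serial pass over identically distributed data. They also prove a lower bound for $\ell_\infty$ features when each machine has few samples. Our algorithm allows different local distributions, and our converse holds even when the workers know their distributions exactly.

Andoni, Krauthgamer and Razenshteyn (2015) proved that a norm with short distance-estimation sketches embeds into $L_{1-\delta}$. Our Lemma 2 is a variant of their argument, which builds on Bar-Yossef et al. (2004) and Andoni, Jayram and Pătraşcu (2010). We start from a learner instead of a distance estimator, and obtain the exponent $r>1$ that training needs. Guessing a transcript, as we do for Theorem 2, is standard in communication complexity.

Our algorithm also uses known ingredients: stable sketches (Indyk, 2006), smoothed potentials (Abernethy et al., 2014), and gradients taken at the averaged iterate (Cutkosky, 2019). Clarkson et al. (2012) used a one-coordinate estimate of the iterate in their sublinear perceptron. The output is a sum of random features (Rahimi and Recht, 2008). Fixing $T$ such features in advance and running $T$ steps of distributed SGD on them would send $T^2$ numbers per worker, whereas we send $T$.

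## 3 Preliminaries

Throughout, $X=(\mathbb R^d,\|\cdot\|)$ has dual norm $\|\cdot\|_*$, and $r'=r/(r-1)$. The letters $C,c$ denote positive absolute constants.

**Linear models.** Worker $w$ has a distribution $\mathcal D_w$ over pairs $(a,\ell)$. Here $\|a\|\le1$, the loss $\ell:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, and $\ell(0)$ is integrable. The worker also has a *drift* $h_w\in\mathbb R^d$. Set
$$f_w(x)=\mathbb E_{\mathcal D_w}\ell(\langle x,a\rangle)+\langle x,h_w\rangle,\qquad f=\frac1W\sum_wf_w,\qquad f^*=\min_{\|u\|_*\le1}f(u).$$
We require only that the average drift $\bar h$ satisfy $\|\bar h\|\le1$. Thus, as in Ivkin et al., the averaged gradient is bounded while local gradients may be large. Ordinary supervised learning is the case $h_w=0$.

**Protocols.** Workers exchange bits with a server and share public coins. The *cost* $s\ge1$ is the largest number of bits on one worker's link, counting both directions. In an *$\varepsilon$-protocol*, on every instance the server outputs $\hat x\in\mathbb R^d$ with $f(\hat x)\le f^*+\varepsilon$ with probability at least $0.9$.

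The output need not lie in the unit ball. For $A\ge1$, a protocol is *$A$-bounded* if, for every instance and every fixed $a$, we have $|\langle\hat x,a\rangle|\le A\|a\|$ with probability at least $0.9$. This is much weaker than $\|\hat x\|_*\le A$.

**Sketches.** A *sketch* for $X$ is a random vector $z$ with $\mathbb E|\langle z,v\rangle|\ge\|v\|$ for all $v$. We measure its tails by
$$m(\lambda)=\sup_{\|a\|\le1}\mathbb EH_\lambda(\langle z,a\rangle),\qquad H_\lambda(y)=\int_0^{|y|}\min(t/\lambda,2)\,dt .$$
The function $H_\lambda$ is even and convex, and $H_\lambda(2y)\le4H_\lambda(y)$.

The *distortion* $D_r(X)$ of $X$ in $L_r$ is the infimum of those $D$ for which some random $z_0$ satisfies
$$\|v\|\le(\mathbb E|\langle z_0,v\rangle|^r)^{1/r}\le D\|v\|\quad\text{for all }v.\tag{1}$$

**Type.** For $1\le p\le2$, the type constant $\tau_p$ is the least number such that $\mathbb E\|\sum_i\sigma_ia_i\|^p\le\tau_p^p\sum_i\|a_i\|^p$ for all finite sequences, where the $\sigma_i$ are independent random signs. With unlimited communication, $T$ samples give excess risk $O(\tau_pT^{-1/p'})$.

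## 4 One-Counter SGD

Each worker accumulates its gradients locally and sketches the accumulated vector. The server returns the sign of the merged sketch, after adding a little noise. All parties then move along the sketching vector in that direction.

**Algorithm 1: One-Counter SGD**

*Input:* a sketch $z$, $\lambda>0$ and $T$. Set $y_0=0$ and $\theta^w_0=0$. For $t=1,\dots,T$:

1. *All:* draw a fresh copy $z_t$ of $z$ from the public coins.
2. *Worker $w$:* send $\langle z_t,\theta^w_{t-1}\rangle$.
3. *Server:* draw $U_t$ uniformly from $[-1,1]$ and broadcast $b_t=\operatorname{sign}\big(\frac1W\sum_w\langle z_t,\theta^w_{t-1}\rangle+\lambda U_t\big)$.
4. *Worker $w$:* draw $(a,\ell)\sim\mathcal D_w$ and $V$ uniformly from $[-1,1]$, and set
$$g^w_t=\ell'\Big(\frac{\langle y_{t-1},a\rangle+\lambda V}{t}\Big)a+h_w,\qquad\theta^w_t=\theta^w_{t-1}-g^w_t .$$
5. *All:* set $y_t=y_{t-1}+b_tz_t$.

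*Output:* $\hat x=y_T/T$.

We now state the two characterizations. Proofs are in Appendix A.

**Theorem 1 (polylogarithmic communication).** For any sequence of normed spaces $X_d$ of dimension $d$, the following are equivalent.

1. For all $\varepsilon\le1/4$, two workers have an $A$-bounded $\varepsilon$-protocol whose cost and $A$ are at most $\mathrm{poly}(\log d,1/\varepsilon)$.
2. For some fixed $r\in(1,2]$, $D_r(X_d)\le\mathrm{polylog}(d)$.
3. For every $W$, Algorithm 1 with a stable sketch and $O(\log(2WT))$-bit messages is a $\mathrm{polylog}(d)$-bounded $\varepsilon$-protocol, with $T=\mathrm{poly}(\log d,1/\varepsilon)$ independent of $W$.

**Theorem 2 (dimension-free communication).** Let $\mathcal X$ be an infinite-dimensional Banach space, and let $p$ be the supremum of the exponents for which its type constant is finite. Let $s(\varepsilon)$ be the supremum, over finite-dimensional subspaces of $\mathcal X$, of the least cost of an $\varepsilon$-protocol for one worker without drift. Exactly one of the following holds.

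1. $s(1/4)=\infty$.
2. $\mathcal X$ is isomorphic to a subspace of an $L_r$ space for some $r\in(1,2]$.

In the second case $p>1$ and $s(\varepsilon)=\Omega(\varepsilon^{-p'})$. Algorithm 1 then needs only $\varepsilon^{-p'-o(1)}$ iterations on every finite-dimensional subspace, for any number of workers and any drifts.

**Remarks**

1. Theorem 2 places no condition on the output. If one worker can transmit a crude model in a bounded number of bits, then any number of workers can train an accurate model with the optimal exponent.
2. By Rosenthal (1973), the spaces in its second case are the reflexive subspaces of $L_1$.
3. Suppose $\tau_2\le\mathrm{polylog}(d)$, which is the regime of the usual $1/\sqrt T$ rate. Then boundedness can be dropped from Theorem 1, by Theorem 4(b) below. Any protocol of polylogarithmic cost implies that one Count Sketch counter suffices, after a linear change of variables.

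**Proof Sketch.** The proof has two parts. The first turns an embedding into a training algorithm.

**Theorem 3 (convergence).** For every sketch with $m(\lambda)<\infty$ and every instance,
$$\mathbb E\big(f(\hat x)-f^*\big)_+\le\frac{2\lambda}T+13\,m(\lambda).$$

(a) For the Euclidean norm, take $z$ to be $\sqrt3$ times a vector of 4-wise independent signs, and $\lambda=3\sqrt T$. The bound is at most $13/\sqrt T$.

(b) If (1) holds with $1<r\le2$, an $r$-stable sketch gives the bound $80DT^{-1/r'}$. With $T=\lceil(CD/\varepsilon)^{r'}\rceil$ and $O(\log(2WT))$-bit messages, it gives an $O(D)$-bounded $\varepsilon$-protocol.

The vector $b_tz_t$ is an unbiased estimate of a mirror-descent iterate that no party knows. Its norm may be huge, but its effect on any one prediction is controlled by $m(\lambda)$. These effects average out in the model.

The second part extracts an embedding from an arbitrary protocol.

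**Theorem 4 (converse).** Suppose two workers have a $1/4$-protocol of cost $s$. It need only be correct when $\|h_w\|\le5000d$.

(a) If it is $A$-bounded, then $D_r(X)\le CA\tau_p\big(s/(p-r)\big)^{1/p}$ for all $1<r<p\le2$.

(b) With no condition on the output, $D_2(X)\le C\tau_2s$.

We give the workers large drifts that almost cancel, and add independent noise to each. A short transcript is insensitive to most components of the noise, yet it must detect a net gradient of constant norm. The Fourier transform of the transcript probabilities' square roots turns these two properties into the two sides of (1).

## 5 Examples

### 5.1 Large $d$

For $\ell_r$ features with $1<r\le2$, Theorem 3 gives the rate $T^{-1/r'}$. In high dimension this is also the optimal rate from $T$ samples without compression.

For $\ell_q^d$ with $2<q\le\infty$, it is classical that $D_2=d^{1/2-1/q}$ and $\tau_2=O(\sqrt{\min(q,\log d)})$. By Theorem 4(b), every two-worker $1/4$-protocol has cost
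$$\Omega\big(d^{1/2-1/q}/\sqrt{\min(q,\log d)}\big).$$
The case $q=\infty$ is learning with $\ell_1$-bounded weights.

For matrix features, polynomial cost is necessary even without drift.

**Proposition 5.** For $n\times n$ features in the Schatten-$q$ norm, every one-worker $1/4$-protocol without drift has cost $\Omega(n^{2/q-1})$ if $1\le q<2$, and $\Omega(n^{1/2-1/q})$ if $q>2$.

The Frobenius norm is therefore the only Schatten norm that permits polylogarithmic communication, although all $1<q<\infty$ have dimension-free sample complexity.

### 5.2 Large $W$

The bound in Theorem 3 does not involve $W$. Each worker receives exactly $T$ bits. The server needs only a sum, which can be computed along any spanning tree, and $W$ affects only the word length. More workers do not improve the rate. By the counting argument in Appendix A.4, no output determined by $T$ broadcast bits can beat $T^{-1/r'}$ on $\ell_r$.

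## 6 Discussion

For linear models, cheap distributed training is equivalent to a low-distortion embedding into some $L_r$ with $1<r\le2$, and a linear sketch achieves it whenever it is possible. Our results do not cover nonconvex models, and the overhead in Theorem 1 is polynomial rather than constant.

The polynomial converse uses drift. Without it, our proof gives distortion exponential in $s$, and for one worker this loss is real. For $\ell_q^d$ with $2<q<\infty$, the worker can sample $O(1)$ coordinates of the optimal $u$ with probabilities proportional to $|u_i|^{q'}$. This conveys constant accuracy in $O(\log d)$ bits, although the distortion is polynomial in $d$. We leave open the characterization of polylogarithmic cost without drift, and whether Theorem 4(a) needs boundedness.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
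- J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. arXiv:1902.11259, 2019.
- A. Andoni, T. S. Jayram, M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. SODA, 2010.
- A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC, 2015.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- Z. Chen, Q. Li, A. Banerjee. Sketched adaptive federated deep learning: a sharp convergence analysis. arXiv:2411.06770, 2024.
- K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. JACM, 2012.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. JACM, 2006.
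- R. Iosub, K. Y. Levy. Do compress, feel uncompressed. arXiv:2612.32490, 2026.
- N. Ivkin, D. Rothchild, E. Ullah, V. Braverman, I. Stoica, R. Arora. Communication-efficient distributed SGD with sketching. NeurIPS, 2019.
- G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge, 2017.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- J. Lindenstrauss, A. Pełczyński. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. Studia Math., 1968.
- B. Maurey, G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math., 1976.
- A. Rahimi, B. Recht. Weighted sums of random kitchen sinks. NeurIPS, 2008.
- H. Rosenthal. On subspaces of $L^p$. Ann. Math., 1973.
- D. Rothchild et al. FetchSGD: communication-efficient federated learning with sketching. ICML, 2020.
- P. Yue et al. CORE: common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

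# Supplementary

## A Proofs

The published facts we use are stated in Appendix B.

### A.1 Proof of Theorem 3

Write $H=H_\lambda$ and $m=m(\lambda)$. Let $g_t$ and $\theta_t$ be the averages over workers, so $\|g_t\|\le2$.

If $\phi$ is 1-Lipschitz, put $\tilde\phi(\alpha)=\mathbb E\phi(\alpha+\lambda V)$. Its derivative $(\phi(\alpha+\lambda)-\phi(\alpha-\lambda))/(2\lambda)$ is bounded by 1 and is $1/\lambda$-Lipschitz. Hence
$$\tilde\phi(\alpha+\beta)\le\tilde\phi(\alpha)+\tilde\phi'(\alpha)\beta+H(\beta).\tag{2}$$

Let $Z=\{u:\langle u,v\rangle\le\mathbb E|\langle z,v\rangle|\text{ for all }v\}$. This set is compact and convex and contains the dual unit ball. Fix a minimizer $u$ of $f$ on $Z$, so that $f(u)\le f^*$.

**Regret.** Let $\Phi(\theta)=\mathbb E|\langle z,\theta\rangle+\lambda V|$. The conditional mean of $b_tz_t$ given the past is $u_t:=\nabla\Phi(\theta_{t-1})$, and $u_t\in Z$. By (2),
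$$\Phi(\theta_t)\le\Phi(\theta_{t-1})-\langle u_t,g_t\rangle+4m.$$
Since $\Phi(0)=\lambda/2$ and $\Phi(\theta_T)\ge\langle u,\theta_T\rangle$, summing gives
$$\sum_t\langle u_t-u,g_t\rangle\le\lambda/2+4mT.\tag{3}$$

**From regret to risk.** With $(a,\ell)$ drawn from the pooled distribution, define the convex functions
$$F_t(y)=\mathbb E\,t\,\ell\Big(\frac{\langle y,a\rangle+\lambda V}t\Big)+\langle y,\bar h\rangle\qquad(t\ge1),$$
and put $F_0(0)=\lambda/2$. The conditional mean of $g_t$ is $\nabla F_t(y_{t-1})$. The map $\alpha\mapsto t\ell(\alpha/t)$ is 1-Lipschitz, so (2) gives
$$\mathbb E[F_t(y_t)\mid\text{past}]\le F_t(y_{t-1})+\langle u_t,\nabla F_t(y_{t-1})\rangle+m.$$
Moreover,
$$F_t(y_{t-1})+\langle u,\nabla F_t(y_{t-1})\rangle\le F_t(y_{t-1}+u)\le F_{t-1}(y_{t-1})+f(u).$$
For $t\ge2$, the last step is convexity of $\ell$ with weights $(t-1)/t$ and $1/t$. For $t=1$, it is the Lipschitz bound. Sum over $t$, apply (3), and use $F_T(y_T)\ge Tf(\hat x)$, which follows from Jensen's inequality. This yields
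$$\mathbb Ef(\hat x)-f(u)\le\lambda/T+5m.\tag{4}$$

**The positive part.** The point $\bar u=\frac1T\sum_tu_t$ lies in $Z$, so $f(\bar u)\ge f(u)$. For fixed $\|a\|\le1$, the martingale differences $e_t=\langle b_tz_t-u_t,a\rangle$ satisfy $\mathbb EH(e_t)\le4m$. This follows from $H(\alpha-\beta)\le2H(\alpha)+2H(\beta)$ and Jensen's inequality. Applying (2) with $\phi=|\cdot|$ gives $\mathbb E|\sum_te_t|\le\lambda/2+4mT$.

Use this for a fresh feature and for $\bar h$ to get
$$\mathbb E(f(u)-f(\hat x))_+\le\mathbb E|f(\bar u)-f(\hat x)|\le\lambda/T+8m.$$
Adding this to (4) proves the general bound.

**Part (a).** A signed sum $Y=\sum_i\sigma_iv_i$ has $\mathbb EY^2=\|v\|_2^2$ and $\mathbb EY^4\le3\|v\|_2^4$. Hölder's inequality gives $\mathbb E|Y|\ge\|v\|_2/\sqrt3$. Thus $z$ is a sketch, and $m(\lambda)\le3/(2\lambda)$.

**Part (b).** Let $z_1$ be the symmetric stable vector with characteristic function $v\mapsto\exp(-\mathbb E|\langle z_0,v\rangle|^r)$. A standard symmetric $r$-stable variable has first absolute moment $c_r=\frac2\pi\Gamma(1-1/r)$, which satisfies $c_r\ge1$ and $(r-1)c_r\ge1/2$. Put $z=z_1/c_r$. Then $\|v\|\le\mathbb E|\langle z,v\rangle|\le D\|v\|$.

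Since $1-\cos t\ge t^2/3$ for $|t|\le2$, we have
$$H_\lambda(y)\le3\int_0^{1/\lambda}\frac{1-\cos ty}{t^2}\,dt .$$
For $\|a\|\le1$, the characteristic function gives $\mathbb E(1-\cos t\langle z,a\rangle)\le(tD/c_r)^r$. Therefore $m(\lambda)\le6D^r\lambda^{1-r}$, and $\lambda=DT^{1/r}$ gives the stated rate. Also $\mathbb E|\langle\hat x,a\rangle|\le D\|a\|$ by the triangle inequality.

For finite precision, put $\gamma=\lambda/(100T)$. Each worker sends $\lfloor\langle z_t,\theta^w_{t-1}\rangle/\gamma\rfloor$ modulo $Q$. Consider the exact run. In each iteration, each of the events
$$|\langle z_t,\theta_{t-1}\rangle|>200DT^2,\qquad|\langle z_t,\theta_{t-1}\rangle+\lambda U_t|\le\gamma$$
has probability at most $1/(100T)$. Outside the first, $Q=O(WT^3)$ suffices to recover the average within $\gamma$. Outside the second, this error does not change $b_t$. The two runs thus agree with probability at least $0.98$, and Markov's inequality completes the proof. ∎

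### A.2 Proof of Theorem 4

It is enough to prove the upper bound in (1) on average.

**Lemma 1.** Let $r\ge1$. Suppose that for every finitely supported probability measure $\mu$ on the unit sphere there is a random $z$ with
$$\mathbb E|\langle z,v\rangle|^r\ge\|v\|^r\ \text{ for all }v,\qquad\mathbb E\,\mathbb E_{a\sim\mu}|\langle z,a\rangle|^r\le D^r.$$
Then $D_r(X)\le6D$.

*Proof.* Fix a finite $1/2$-net of the sphere. Consider the finite vectors $(\mathbb E|\langle z,a\rangle|^r)_{a\in\text{net}}$, where $z$ satisfies the first condition. Taking mixtures shows that they form a convex set.

Suppose none has all entries below $3D^r$. Separation gives a probability vector $\mu$ under which all have average at least $3D^r$. But the hypothesis, applied to the equal mixture of $\mu$ and the uniform measure on the net, gives a finite vector with $\mu$-average at most $2D^r$.

Hence, for some $z$, the seminorm $(\mathbb E|\langle z,\cdot\rangle|^r)^{1/r}$ is at most $3D$ on the net. It is then at most $6D$ on the sphere. ∎

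Let $\Lambda$ be a symmetric measure on the punctured unit ball with $\int\|a\|^2d\Lambda\le1$. Let $N,N'$ be the sums of two independent Poisson processes of intensity $\Lambda$ (Fact 1). Given the points up to sign, their signs are independent and uniform. Therefore
$$\mathbb E\|N\|^p\le\tau_p^p\int\|a\|^pd\Lambda.\tag{5}$$

**Lemma 2.** Consider a two-worker protocol of cost $s$ in which each worker's input is a vector. Suppose that whenever $\|v\|=1/2$ and $\|y\|\le2000d$, its output on $(y+v+N,\,y+N')$ satisfies $\langle\hat x,v\rangle>0$ with probability at least $2/3$. Then some random $z$ satisfies
$$\mathbb E(1-\cos\langle z,v\rangle)\ge\frac1{20}\quad(\|v\|=1/2),\qquad\mathbb E\int(1-\cos\langle z,a\rangle)\,d\Lambda(a)\le7s.$$

*Proof.* Treat all the protocol's coins $\omega$ as public. For each $\omega$ there are at most $e^{2s}$ transcripts $\pi$. Let $q(\pi\mid\omega,y,y')$ be the probability of $\pi$ on input $(y+N,y'+N')$. Then $\varphi(y,y')=\sqrt{q(\cdot\mid\cdot,y,y')}$ is a unit vector in $L_2(\omega;\ell_2)$.

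*Step 1: insensitivity to the noise.* Fix $\omega,y,y',\pi$. Write $q$ for the probability above, and $q_a$ for its value when $y$ is replaced by $y+a$. Let $\psi$ be bounded and supported on a set of finite $\Lambda$-measure. Let $Y$ be the sum of $\psi$ over the points forming $N$.

Fact 1 gives $\mathbb E[Y1_\pi]=\int\psi q_a\,d\Lambda$. In particular, if $q=0$ then $q_a=0$ almost everywhere. If $q>0$, Jensen's inequality and Fact 1 give
$$\exp\mathbb E[Y\mid\pi]\le\frac{\mathbb Ee^Y}q=\frac1q\exp\int(e^\psi-1)\,d\Lambda .$$
Thus $\int(\psi q_a-(e^\psi-1)q)\,d\Lambda\le q\log(1/q)$. Let $\psi$ run through truncations of $\log(q_a/q)$. By monotone convergence,
$$\int(\sqrt{q_a}-\sqrt q)^2d\Lambda\le\int\Big(q_a\log\frac{q_a}q-q_a+q\Big)d\Lambda\le q\log\frac1q .$$
The first inequality uses $\log t\ge1-1/t$ at $t=\sqrt{q_a/q}$. Summing over $\pi$ and averaging over $\omega$, we obtain
$$\int\|\varphi(y+a,y')-\varphi(y,y')\|^2d\Lambda(a)\le2s.\tag{6}$$
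The same bound holds in the second argument.

*Step 2: the random vector.* By John's theorem, there is a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt d\|\cdot\|$. Let $\rho$ be the centered Gaussian density with covariance $dI$ in that structure. Then
$$\int\big(\sqrt{\rho(y+a)}-\sqrt{\rho(y)}\big)^2dy=2\big(1-e^{-|a|^2/(8d)}\big)\le\|a\|^2/4 .$$
Put $\Psi(y)=\sqrt{\rho(y)}\,\varphi(y,y)$, a Hilbert-valued function of $L_2$ norm 1. Let $z$ have density $\|\widehat\Psi(z)\|^2$, using the unitary Fourier transform. By Plancherel's theorem,
$$\langle\Psi(\cdot+a),\Psi\rangle=\mathbb E\cos\langle z,a\rangle.\tag{7}$$

Now write
$$\begin{aligned}\Psi(y+a)-\Psi(y)={}&\sqrt{\rho(y+a)}\,[\varphi(y+a,y+a)-\varphi(y+a,y)]\\&+\big(\sqrt{\rho(y+a)}-\sqrt{\rho(y)}\big)\varphi(y+a,y)\\&+\sqrt{\rho(y)}\,[\varphi(y+a,y)-\varphi(y,y)].\end{aligned}$$
Integrate the squared norms of these terms against $dy\,d\Lambda(a)$. The results are at most $2s$, $1/4$ and $2s$. For the first term, substitute $y+a$ for $y$ and use (6) and the symmetry of $\Lambda$. By (7),
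$$2\,\mathbb E\int(1-\cos\langle z,a\rangle)\,d\Lambda\le3(4s+1/4)\le14s .$$

*Step 3: sensitivity to $v$.* The inputs producing a given transcript form a rectangle, and $N,N'$ are independent. Hence $q(\pi\mid\omega,y,y')$ is a function of $y$ times a function of $y'$. It follows that
$$\langle\varphi(y+v,y+v),\varphi(y,y)\rangle=\langle\varphi(y+v,y),\varphi(y,y+v)\rangle .$$
Suppose $\|y\|\le1000d$. Under the first distribution on the right, the event $\langle\hat x,v\rangle>0$ has probability at least $2/3$. Under the second it has probability at most $1/3$, by the hypothesis for $-v$ and $y+v$. By Cauchy–Schwarz on this event and its complement, the inner product is at most $2\sqrt2/3<0.943$.

The remaining $y$ have $\rho$-measure at most $10^{-6}$, so they contribute at most $10^{-3}$ to (7). Thus $\mathbb E\cos\langle z,v\rangle\le0.95$. ∎

To prove Theorem 4, fix $\mu$ as in Lemma 1. Given inputs $y_1,y_2$, the workers use the drifts $h_1=-2y_1$ and $h_2=2y_2$. In the setting of Lemma 2, this gives
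$$\bar h=-g,\qquad g=v+N-N'.$$
If $\|N\|+\|N'\|\le0.1$, then $0.4\le\|g\|\le0.6$ and $\|h_w\|\le5000d$, so the instance is valid. On other inputs we simply run the protocol within its bit budget.

**Part (a).** Use the zero loss, so $f(x)=-\langle x,g\rangle$. Put
$$B=A\tau_p\big(s/(p-r)\big)^{1/p}\ge1,\qquad\kappa=200^{-p}sB^{-r}.$$
Let $\Lambda$ be the image of $\kappa t^{-1-r}dt\otimes\mu$, for $0<t\le1/B$, under $(t,a)\mapsto\pm ta$ with a uniform sign. Then $\int\|a\|^pd\Lambda=(200A\tau_p)^{-p}$.

By (5), $\|N\|+\|N'\|\le1/(10A)$ with probability at least $0.9$. Condition on such $N,N'$. With probability at least $0.8$ we have both
$$\langle\hat x,g\rangle\ge0.4-0.25\qquad\text{and}\qquad|\langle\hat x,N-N'\rangle|\le0.1.$$
These imply $\langle\hat x,v\rangle>0$, so Lemma 2 applies.

Since $1-\cos y\le|y|$, the vector $10z$ satisfies the first condition of Lemma 1. For the second, use
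$$|y|^r\le3\int_0^\infty\frac{1-\cos ty}{t^{1+r}}dt\le3\int_0^{1/B}\frac{1-\cos ty}{t^{1+r}}dt+6B^r.$$
This gives $\mathbb E\,\mathbb E_\mu|\langle z,a\rangle|^r\le21s/\kappa+6B^r\le CB^r$, and Lemma 1 proves (a).

**Part (b).** Here we use the data to stop the protocol from fitting the noise. For a nonzero integrable random vector $G$, let $G^\circ$ denote $G/\|G\|$ under the law reweighted by $\|G\|$. Then
$$\mathbb E|\langle x,G^\circ\rangle|=\mathbb E|\langle x,G\rangle|\,/\,\mathbb E\|G\|.\tag{8}$$

Write $|x|_\mu^2=\mathbb E_\mu\langle x,a\rangle^2$. Let $G$ be the centered Gaussian vector with this covariance form, so $\mathbb E\|G\|\le\tau_2$. Give both workers the features $G^\circ$ and the loss $|\cdot|/10$. With $\gamma=1/(13\tau_2)$, equation (8) gives
$$f(x)\ge\gamma|x|_\mu-\langle x,g\rangle,\qquad f^*\le0.1-\|g\|.$$

Put $\kappa=\gamma^2/(40s)$. Let $\Lambda$ be $3\kappa/t_0^2$ times the law of $\pm ta$, with $t$ uniform on $(0,t_0)$ and $a\sim\mu$. Then $\int\|a\|^2d\Lambda=\kappa$. By (5), $\|N\|+\|N'\|\le0.1$ with probability at least $0.9$.

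Let $\mu_{\min}$ be the least positive mass of $\mu$, and put $\beta=\gamma/(4\kappa)$. Take $t_0\le\min(1,\sqrt{\mu_{\min}}/\beta)$. If $|x|_\mu=1$, then $|\beta\langle x,a\rangle|\le1$ on the support of $\Lambda$, so
$$\mathbb Ee^{\beta\langle x,N-N'\rangle}=\exp\Big(2\int(\cosh\beta\langle x,a\rangle-1)\,d\Lambda\Big)\le e^{2\kappa\beta^2}.$$
Thus every fixed $x$ satisfies $\Pr(\langle x,N-N'\rangle>\gamma|x|_\mu)\le e^{-5s}$. For each $\omega$ there are at most $e^{2s}$ possible outputs. By a union bound, $\langle\hat x,N-N'\rangle\le\gamma|\hat x|_\mu$ with probability at least $0.95$.

With probability at least $0.75$, these two events hold and the protocol succeeds. Then $-\langle\hat x,v\rangle\le f(\hat x)\le-0.05$, so Lemma 2 applies. Since $1-(\sin t)/t\ge\min(t^2,1)/7$, it gives
$$\mathbb E\,\mathbb E_\mu\min(\langle z,a\rangle^2,t_0^{-2})\le\frac{49s}{3\kappa}\le C\tau_2^2s^2 .$$

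Replace $z$ by 0 whenever $|\langle z,a\rangle|>1/t_0$ for some $a$ in the support of $\mu$. This happens with probability at most $C\tau_2^2s^2t_0^2/\mu_{\min}$, which is below $1/100$ for small $t_0$. The modified vector has
$$\mathbb E\,\mathbb E_\mu\langle z,a\rangle^2\le C\tau_2^2s^2,\qquad\mathbb E(1-\cos\langle z,v\rangle)\ge1/40\quad(\|v\|=1/2).$$
Apply Lemma 1 to $20z$. ∎

### A.3 Proof of the main theorem

In Theorem 1, (2) implies (3) by Theorem 3(b), and (3) contains (1). Assume (1). One worker can simulate two workers with identical data. So there are one-worker $\varepsilon$-protocols of cost $s\le L\varepsilon^{-k}$, with $k\ge1$ fixed and $L=\mathrm{polylog}(d)$. We first show that this bounds a type constant.

Fix $a_1,\dots,a_n$ in the unit ball and draw random signs $\sigma_i$. Give the worker the uniform distribution on the pairs $(a_i,|\cdot-\sigma_i|)$. Then
$$f^*=1-\frac1n\Big\|\sum_i\sigma_ia_i\Big\|,\qquad f(x)\ge1-\frac1n\sum_i\sigma_i\operatorname{clip}\langle x,a_i\rangle,$$
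where clip is the projection onto $[-1,1]$.

Apply Hoeffding's inequality and a union bound over the $2^s$ outputs. With probability at least $0.8$, we get $\frac1n\|\sum_i\sigma_ia_i\|\le\varepsilon+C\sqrt{s/n}$. By bounded differences, the mean obeys the same bound with a larger $C$. Put $b=1/(k+2)$ and $\varepsilon=n^{-b}/4$ to obtain
$$\mathbb E\Big\|\sum_{i\le n}\sigma_ia_i\Big\|\le C_k\sqrt L\,n^{1-b}.\tag{9}$$

Define $p\in(1,2)$ by $1/p=1-b/2$. Take any vectors with $\sum_i\|a_i\|^p=1$, sorted by decreasing norm, so that $\|a_i\|\le i^{-1/p}$. By (9), the block $2^j\le i<2^{j+1}$ contributes at most $C_k\sqrt L\,2^{-jb/2}$ to $\mathbb E\|\sum_i\sigma_ia_i\|$. Summing the blocks and applying Kahane's inequality gives $\tau_p=O_k(\sqrt L)$.

Theorem 4(a) with $r=(1+p)/2$ now gives (2). ∎

### A.4 Proof of Theorem 2

**Lower bound.** Take $a_1,\dots,a_n$ from Fact 2, and put $\gamma=0.9\,n^{-(1-1/p)}$. For every sign vector $\sigma$, some $u$ in the dual ball of their span has $\langle u,a_i\rangle=\gamma\sigma_i$ for all $i$. The uniform distribution on the pairs $(a_i,|\cdot-\gamma\sigma_i|)$ therefore has $f^*=0$.

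If $\varepsilon\le0.3\gamma$, a successful output predicts at least 70% of the signs. For uniform $\sigma$, a fixed output does so with probability at most $e^{-0.08n}$. Thus $2^se^{-0.08n}\ge0.9$. If $p=1$, this gives $s(1/4)=\infty$. If $p>1$, it gives $s(\varepsilon)=\Omega(\varepsilon^{-p'})$.

**Finite cost implies an embedding.** Suppose $s=s(1/4)<\infty$, so that $p>1$. Fix $1<r<p$, a finite-dimensional subspace $X$, and a measure $\mu=\sum_j\mu_j\delta_{a_j}$ on its sphere. Let $G=\sum_j\mu_j^{1/r}\xi_ja_j$, where the $\xi_j$ are independent standard symmetric $r$-stable variables. Stability, Fact 3 and (8) give
$$(\mathbb E_\mu|\langle x,a\rangle|^r)^{1/r}\le K\,\mathbb E|\langle x,G^\circ\rangle|,$$
where $K$ depends only on $\mathcal X$ and $r$.

Let $v$ be a unit vector and $u$ a unit functional with $\langle u,v\rangle=1$. Consider the instance whose feature $a$ is $v$ or $G^\circ$ with equal probability, with loss $|\cdot-\langle u,a\rangle|$. Here $f^*=0$, so a successful output satisfies
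$$\langle\hat x,v\rangle\ge1/2,\qquad\mathbb E_{G^\circ}|\langle\hat x,G^\circ\rangle|\le3/2.\tag{10}$$

Draw the public coins and choose $z$ uniformly among the at most $2^s$ possible outputs. Replace it by 0 if it violates the second inequality in (10). The law of $z$ does not depend on $v$, and
$$\mathbb E|\langle z,v\rangle|^r\ge0.9\cdot2^{-s-r}\quad(\|v\|=1),\qquad\mathbb E\,\mathbb E_\mu|\langle z,a\rangle|^r\le(3K/2)^r .$$
Lemma 1 gives $D_r(X)\le CK2^{s/r}$, uniformly in $X$. By Fact 4, $\mathcal X$ embeds into an $L_r$ space.

**An embedding implies finite cost.** If $\mathcal X$ embeds into some $L_r$ with $1<r\le2$, Theorem 3(b) gives $s(1/4)<\infty$. The preceding argument then bounds $D_r(X)$ for every $1<r<p$. So Algorithm 1 needs $O_{r,\mathcal X}(\varepsilon^{-r'})$ iterations for every such $r$, which is the claimed exponent. ∎

## B Auxiliary results

**Fact 1** (Last and Penrose, 2017). Let $\mathcal P$ be a Poisson process with $\sigma$-finite intensity $\Lambda$. For nonnegative or integrable $F$,
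$$\mathbb E\sum_{a\in\mathcal P}F(a,\mathcal P)=\int\mathbb EF(a,\mathcal P+\delta_a)\,d\Lambda(a).$$
For bounded $\psi$ supported on a set of finite measure, $\mathbb E\exp\sum_{a\in\mathcal P}\psi(a)=\exp\int(e^\psi-1)\,d\Lambda$.

For the measures used above, the sums of the points with $\|a\|>1/n$ form an $L_2$-bounded martingale in $n$. The sum of the process means its limit.

**Fact 2** (Maurey and Pisier, 1976). Let $\mathcal X$ and $p$ be as in Theorem 2. For every $n$ there are $a_1,\dots,a_n\in\mathcal X$ with $0.9\|\alpha\|_p\le\|\sum_i\alpha_ia_i\|\le\|\alpha\|_p$ for all $\alpha\in\mathbb R^n$.

**Fact 3** (Ledoux and Talagrand, 1991, Chapter 9). If $1<r<q\le2$ and the $\xi_j$ are independent standard symmetric $r$-stable variables, then $\mathbb E\|\sum_j\xi_ja_j\|\le C_{q,r}\,\tau_q(\sum_j\|a_j\|^r)^{1/r}$.

**Fact 4** (Lindenstrauss and Pełczyński, 1968). A Banach space is isomorphic to a subspace of an $L_r$ space if and only if $D_r$ is uniformly bounded on its finite-dimensional subspaces.

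**Proof of Proposition 5.** Let $R=\xi\eta^\top/n$ for independent uniform sign vectors $\xi,\eta$. Let $F=n^{-1/q}O$ for a Haar orthogonal matrix $O$. Both have Schatten-$q$ norm 1. For a fixed matrix $x$ with Frobenius norm $\|x\|_2$, two standard estimates hold:

- By hypercontractivity of degree-two sign chaos, $\langle x,R\rangle$ has first absolute moment of order $\|x\|_2/n$ and subexponential tails at that scale.
- By its variance and concentration on the orthogonal group, $\langle x,F\rangle$ has first absolute moment of order $\|x\|_2n^{-1/2-1/q}$ and subgaussian tails at that scale.

Use the instance that led to (10), now with a random $v$.

If $q<2$, take $v=F$ and $G^\circ=R$. A successful output has $\|\hat x\|_2\le Cn$. A fixed matrix of this size satisfies $\langle x,F\rangle\ge1/2$ with probability at most $C\exp(-cn^{2/q-1})$.

If $q>2$, take $v=R$ and $G^\circ=F$. A successful output has $\|\hat x\|_2\le Cn^{1/2+1/q}$. A fixed matrix of this size satisfies $\langle x,R\rangle\ge1/2$ with probability at most $C\exp(-cn^{1/2-1/q})$.

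In each case, a union bound over the $2^s$ outputs proves the claim. ∎
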